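# Exact Minimax Bias of Rank Correlations in Contaminated Normal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the correlation $\rho$ of a bivariate normal population can be recovered from ranks when a fraction $\epsilon<1/2$ of the population consists of arbitrary outliers with continuous margins. For known $\epsilon$, the smallest attainable asymptotic bias, in the worst case over $\rho$ and the outliers, is exactly $\sin\frac{\pi\epsilon}{2(1-\epsilon)}$. Raw data with known margins can do no better. The bound is attained through a new rank coefficient, a max–min value of the quadrant correlation over monotone curves, and it is compatible with full asymptotic efficiency in the normal model. As $\epsilon\to0$, every continuous recalibration of Spearman's rho (SR), or of Kendall's tau (KT), has asymptotically at least twice the optimal bias. For unknown $\epsilon$, one rank estimator comes within a factor $1.16$ of the bound at every $\epsilon$, but no rank estimator attains the bound for all $\epsilon$, even to first order as $\epsilon\to0$.

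**Index Terms.** Bivariate normal, contaminated normal model, Kendall's tau, minimax bias, quadrant correlation, Spearman's rho.

## I. Introduction

Pearson's product moment correlation coefficient (PPMCC) is the standard estimator of the correlation $\rho$ of a bivariate normal population. Xu, Hou, Hung and Zou [1] single out three situations in which it must be given up:

1. only ranks are recorded;
2. each variable has passed through an unknown increasing nonlinearity;
3. some observations are outliers.

They compare SR and KT as substitutes. By [1, Theorem 3], a small fraction $\epsilon$ of uncorrelated normal outliers with very large variance shrinks the large-sample mean of KT by the factor $1-2\epsilon$ and that of SR by $1-3\epsilon$, to first order. They recommend KT for impulsive noise. We ask the next question: how much more robust than KT can a rank statistic be?

Without outliers the limits of ranks are known, since the normal scores correlation is as efficient as PPMCC [2]. With outliers, the exact results concern particular coefficients. Influence functions are given in [3]. The breakdown values of the normal scores correlation, SR and KT are $12.4\%$, $20.6\%$ and $29.3\%$ [4], [5]. Error bounds of order $\epsilon+n^{-1/2}$ are also available [6], and minimum distance methods are optimal up to a constant factor in great generality [7].

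The closest work concerns the quadrant correlation [8]. Huber [9, Ch. 8] showed that, under central symmetry, it has minimax bias within a class of transformed product moment coefficients. Raymaekers and Rousseeuw [10] computed the maximum bias in that class when the centre is known. Ranks do not reveal the centre, however, and outliers move the sample medians. As shown below, the median-centred quadrant correlation is suboptimal for every $\epsilon>0$ and fails at $\epsilon=1/4$. To our knowledge, the optimum over all rank statistics has not been determined before.

Our contribution has four parts. First, we construct a rank coefficient that needs no centre and has the smallest possible sensitivity to one observation. Second, we use it to obtain the exact minimax bias for each known $\epsilon<1/2$. The lower bound follows the two-point argument of [11], [12], and the new point is that ranks attain it. Third, we show that this costs no asymptotic efficiency in the normal model. Fourth, we prove a lower bound showing that ranks do carry a price when $\epsilon$ is unknown.

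Section II defines the model and the coefficient, and Section III gives four lemmas on normal distributions. Section IV establishes the main results. Section V treats the classical estimators, efficiency and unknown $\epsilon$. Section VI tabulates the bounds, and Section VII concludes. Longer proofs are in the appendices.

## II. Definitions and General Properties

### A. The Model

For $|\rho|<1$, let $N_\rho$ be the standard bivariate normal law with correlation $\rho$, and let $p_\rho$ be its density. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Throughout, $0\le\epsilon<1/2$ and
$$
\tau=\frac2\pi\sin^{-1}\rho,\qquad w=1-\epsilon,\qquad b=\frac{\epsilon}{1-\epsilon},\qquad \beta(\epsilon)=\sin\frac{\pi b}{2}.
$$

Let $\mathcal N(\rho)$ be the set of laws of $(f(X),g(Y))$, where $(X,Y)\sim N_\rho$ and $f,g$ are continuous and strictly increasing. The contaminated model $\mathcal F_\epsilon(\rho)$ consists of the laws
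$$
F=(1-\epsilon)P+\epsilon G,\qquad P\in\mathcal N(\rho), \tag{1}
$$
where $G$ is any law with continuous margins. Equivalently, $F$ has continuous margins and $F\ge wP$ for some $P\in\mathcal N(\rho)$. These sets therefore increase with $\epsilon$. They contain the normal mixtures of [1].

We observe $n\ge2$ i.i.d. pairs $(X_i,Y_i)$ from $F$, with empirical law $F_n$ and ranks $(R_i,R_i')$. An *estimator* is a sequence $T=(T_n)$ of bounded statistics. It is a *rank estimator* if it depends only on the ranks. Its *maximum bias* is
$$
\mathrm{MB}(T,\epsilon)=\sup_{|\rho|<1}\ \sup_{F\in\mathcal F_\epsilon(\rho)}\ \limsup_{n\to\infty}\,|\mathbb E_F T_n-\rho| .
$$
We write $\mathrm{MB}_0$ for the same quantity with $P=N_\rho$ in (1), that is, with known margins. Thus $\mathrm{MB}_0\le\mathrm{MB}$.

### B. The Saddle Quadrant Correlation

For any law $F$ on the plane, the quadrant correlation about $(s,t)\in[-\infty,\infty]^2$ is
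$$
q_F(s,t)=\mathbb E_F\,\mathrm{sgn}(X-s)\,\mathrm{sgn}(Y-t),\qquad \mathrm{sgn}(0)=0 .
$$
A *rising curve* is a continuous path from $(-\infty,-\infty)$ to $(\infty,\infty)$ with both coordinates nondecreasing. A *falling curve* is the image of a rising curve under $(s,t)\mapsto(s,-t)$. Put
$$
\kappa_-(F)=\sup_{\Gamma\text{ rising}}\ \inf_{\Gamma}q_F,\qquad
\kappa_+(F)=\inf_{\Gamma\text{ falling}}\ \sup_{\Gamma}q_F .
$$
The *saddle quadrant correlation* and its sample version are
$$
\kappa(F)=\frac{\kappa_-(F)+\kappa_+(F)}2,\qquad r_Q=\frac{n}{n-1}\,\kappa(F_n). \tag{2}
$$
The greatest deviation coefficient [13] also takes extrema of quadrant counts, but along the two fixed diagonals of the rank square. Optimizing over all monotone curves removes the effect of outliers on the ranks of the other observations.

### C. General Properties

Let $d_{TV}(F,F')=\sup_A|F(A)-F'(A)|$. Samples are always assumed to have no ties.

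**Lemma 1.** *For all laws $F,F',P,G$ on the plane:*

1. $\kappa_-(F)\le\kappa_+(F)$;
2. $|\kappa(F)-\kappa(F')|\le\sup|q_F-q_{F'}|\le2d_{TV}(F,F')$;
3. $|\kappa(wP+\epsilon G)-w\kappa(P)|\le\epsilon$.

*For samples:*

4. *$r_Q$ depends only on the ranks, is symmetric in $X$ and $Y$, and changes sign when $Y$ does;*
5. *$|r_Q|\le1$, with $r_Q=1$ for an increasing sample and $r_Q=-1$ for a decreasing one;*
6. *if $F$ has continuous margins, then $\mathbb E_F|r_Q-\kappa(F)|\le Cn^{-1/2}$ for an absolute constant $C$.*

*Proof.* For 1) it suffices that every rising curve meets every falling curve. Map the square onto $[-1,1]^2$ by $\tanh$. A rising curve becomes a graph $s-t=u(s+t)$ and a falling curve a graph $s+t=v(s-t)$, where $u,v$ are continuous maps of $[-2,2]$ into itself. A fixed point of $v\circ u$ gives a common point.

Statements 2) and 3) hold because $q_F$ is linear in $F$ and its integrand is bounded by $1$ in absolute value.

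Two samples with the same ranks differ by increasing homeomorphisms of the axes, and these preserve both families of curves. Exchanging the axes also preserves both families. Changing the sign of $Y$ turns $\kappa_\pm$ into $-\kappa_\mp$. This proves 4).

On a falling curve through $(X_1,Y_1)$, the first summand of $nq_{F_n}$ is nonpositive. Hence $n\kappa_+(F_n)\le n-1$, and likewise $n\kappa_-(F_n)\ge-(n-1)$. With 1), this gives $|r_Q|\le1$. An increasing sample lies on the graph of an increasing homeomorphism, and $nq_{F_n}\ge n-1$ along that graph. This and 4) prove 5).

Finally, $q_F$ is a signed sum of the probabilities of four quadrants. Quadrants form a Vapnik–Chervonenkis (VC) class, so $\mathbb E\sup|q_{F_n}-q_F|\le C'n^{-1/2}$ uniformly in $F$ [14, Secs. 2.6 and 2.14]. Now use 2) and $|r_Q-\kappa(F_n)|\le1/n$. ∎

**Remark 1.** The coefficient can be computed in $O(n^2)$ operations. For $0\le i,j\le2n$, cumulative sums give
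$$q_{ij}=\sum_k\mathrm{sgn}(2R_k-1-i)\,\mathrm{sgn}(2R'_k-1-j).$$
The predecessors of $(i,j)$ in this grid are $(i-1,j)$, $(i,j-1)$ and, if $i+j$ is even, $(i-1,j-1)$. Set $v_{00}=n$, and let $v_{ij}$ be the smaller of $q_{ij}$ and the largest $v$ at a predecessor. Then $n\kappa_-(F_n)=v_{2n,2n}$, and $\kappa_+(F_n)$ follows by reflection.

## III. Auxiliary Results for Normal Distributions

### A. Quadrant Probabilities

Write $q_\rho=q_{N_\rho}$. Sheppard's formula [1, Lemma 1] states that $q_\rho(0,0)=\tau$.

**Lemma 2.** *The function $q_\rho(a,a)$ is strictly increasing in $|a|$, and $q_\rho(a,-a)$ is strictly decreasing in $|a|$. In particular,*
$$
q_\rho(a,-a)\le\tau\le q_\rho(a,a). \tag{3}
$$

*Proof.* The variables $U=(X+Y)/2$ and $V=(X-Y)/2$ are independent centred normals, and $(X-a)(Y-a)=(U-a)^2-V^2$. Hence
$$q_\rho(a,a)=1-2\Pr(|U-a|<|V|).$$
Given $V\neq0$, the last probability strictly decreases in $|a|$. The other claim follows from $q_\rho(a,-a)=-q_{-\rho}(a,a)$. ∎

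**Lemma 3.** *For $\rho\ge0$ we have $d_{TV}(N_\rho,N_{-\rho})=\tau$. If $\tau\le b$, some law $F$ with a density satisfies both $F\ge wN_\rho$ and $F\ge wN_{-\rho}$.*

*Proof.* We have $p_\rho\ge p_{-\rho}$ where $xy>0$, and the reverse where $xy<0$. Sheppard's formula gives $\iint\max(p_\rho,p_{-\rho})=1+\tau$, which is the first claim. For the second, take the density $\max(p_\rho,p_{-\rho})/(1+\tau)$ and note that $1+b=1/w$. ∎

### B. Effects of Changing the Margins

Let $C_\rho$ be the copula of $N_\rho$. The next lemma limits the ability of outliers to turn one normal copula into another.

**Lemma 4.** *If $F\in\mathcal F_\epsilon(\rho)$ has copula $C_{\rho'}$, $|\rho'|<1$, then*
$$
|\tanh^{-1}\rho-\tanh^{-1}\rho'|\le\log\frac1{1-\epsilon},
\qquad
|\rho-\rho'|\le\frac{2\epsilon}{2-\epsilon}\le\beta(\epsilon).
$$

*Proof.* See Appendix A. ∎

Let $\ell=\partial_\rho\log p_\rho$ be the score for $\rho$. The score for deforming both margins in the direction of a function $h$ is
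$$
\nu_h=\frac{\partial_x[h(x)p_\rho]+\partial_y[h(y)p_\rho]}{p_\rho}. \tag{4}
$$

**Lemma 5.** *For every sufficiently small $\rho>0$ there are a smooth, compactly supported $h$ and a constant $c$ such that $\mathbb E_{N_\rho}|\ell+\nu_h+c|<2/\pi$.*

*Proof.* See Appendix B. ∎

## IV. Main Results

### A. Sensitivity in Finite Samples

**Theorem 1.** *Replacing any $k$ of the $n$ pairs changes $r_Q$ by at most $2k/(n-1)$. Conversely, if a statistic equals $1$ on increasing samples and $-1$ on decreasing samples, then some replacement of one pair changes it by at least $2/(n-1)$.*

*Proof.* The two empirical laws are within $k/n$ in total variation, so the first claim follows from Lemma 1. For the second, an increasing sample can be made decreasing by $n-1$ successive replacements without creating ties. The statistic changes by $2$ in total. ∎

For comparison, moving the lowest $Y$ value of an increasing sample to the top changes KT by $4/n$ and SR by $6/(n+1)$.

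### B. The Coefficient in Normal and Contaminated Normal Models

**Theorem 2.** *If $P\in\mathcal N(\rho)$, then $\kappa_-(P)=\kappa_+(P)=\tau$, and under $P$*
$$
\sqrt n\,(r_Q-\tau)\xrightarrow{d}N(0,1-\tau^2). \tag{5}
$$
*For every $F\in\mathcal F_\epsilon(\rho)$,*
$$
|\kappa(F)-(1-\epsilon)\tau|\le\epsilon. \tag{6}
$$

*Proof.* By (3), $q_P\ge\tau$ on the path $a\mapsto(f(a),g(a))$. If the ends of this path are not corners of the square, extend it monotonically to the corners. On the added pieces $q_P=1$. Hence $\kappa_-(P)\ge\tau$.

In the same way, the path $a\mapsto(f(a),g(-a))$ gives $\kappa_+(P)\le\tau$. Since $\kappa_-\le\kappa_+$, both equal $\tau$. Part 3) of Lemma 1 now gives (6). The limit (5) is proved in Appendix C. ∎

**Remark 2.** Consider the normal mixture of [1], with outlier correlation $\rho'$ and equal scale factors $\lambda_X=\lambda_Y$. Its two components satisfy (3) along the same diagonals. The proof therefore gives, exactly,
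$$
\kappa(F)=\frac2\pi\left[(1-\epsilon)\sin^{-1}\rho+\epsilon\sin^{-1}\rho'\right].
$$
The factors $1-3\epsilon$ for SR and $1-2\epsilon$ for KT have become $1-\epsilon$.

**Corollary 1.** *The coefficient has two optimality properties that require no knowledge of $\epsilon$.*

1. *If $\epsilon<|\tau|/(1+|\tau|)$, then $\kappa(F)$ has the sign of $\rho$ for all $F\in\mathcal F_\epsilon(\rho)$. Otherwise $\mathcal F_\epsilon(\rho)$ and $\mathcal F_\epsilon(-\rho)$ intersect, so the sign is not identifiable.*
2. *If $d_{TV}(F,P)\le\epsilon$ for some $P\in\mathcal N(\rho)$, then $|\kappa(F)-\tau|\le2\epsilon$. No functional satisfies a smaller bound for all such $F$ and $\rho$.*

*Proof.* The first claim is (6) together with Lemma 3. The bound in the second follows from Lemma 1. When $\tau=2\epsilon$, the law $(N_\rho+N_{-\rho})/2$ is within $\epsilon$ of both $N_\rho$ and $N_{-\rho}$, so the bound cannot be lowered. ∎

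### C. The Minimax Bias

Let $\chi(t)=\sin(\pi t/2)$ for $|t|\le1$, and $\chi(t)=\mathrm{sgn}(t)$ otherwise. Define the rank estimator
$$
\hat\rho_\epsilon=\frac12\left[\chi\!\left(\frac{r_Q-\epsilon}{1-\epsilon}\right)+\chi\!\left(\frac{r_Q+\epsilon}{1-\epsilon}\right)\right]. \tag{7}
$$

**Theorem 3.** *Let $0\le\epsilon<1/2$. Every estimator $T$, whether based on ranks or not, satisfies*
$$
\mathrm{MB}_0(T,\epsilon)\ \ge\ \sin\frac{\pi\epsilon}{2(1-\epsilon)}\ =\ \mathrm{MB}(\hat\rho_\epsilon,\epsilon).
$$
*Moreover, there is an absolute constant $C$ such that, for all $n\ge2$, all $\rho$ and all $F\in\mathcal F_\epsilon(\rho)$,*
$$
\mathbb E_F|\hat\rho_\epsilon-\rho|\le\beta(\epsilon)+Cn^{-1/2}. \tag{8}
$$

*Proof.* Take $\rho=\beta(\epsilon)$, so that $\tau=b$. By Lemma 3, a single law $F$ is an $\epsilon$-contamination of both $N_\rho$ and $N_{-\rho}$. The number $\mathbb E_FT_n$ is at distance at least $\rho$ from one of $\pm\rho$. This proves the lower bound.

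Now let $\rho$ and $F\in\mathcal F_\epsilon(\rho)$ be arbitrary, and put $m=\kappa(F)/w$. By (6), $|\tau-m|\le b$. Hence $\rho=\chi(\tau)$ lies in the interval $[\chi(m-b),\chi(m+b)]$.

Let $u\le v$ be the numbers $m-b$ and $m+b$ truncated to $[-1,1]$. Since $v-u\le2b<2$, the interval has half-length
$$
\cos\frac{\pi(u+v)}4\,\sin\frac{\pi(v-u)}4\le\sin\frac{\pi b}2 .
$$
Its midpoint is (7) with $\kappa(F)$ in place of $r_Q$. The right side of (7) is Lipschitz in $r_Q$ with constant $\pi/(2w)\le\pi$. Part 6) of Lemma 1 gives (8), and hence the upper bound. ∎

**Remark 3.** Inequality (3) and Lemma 3 also hold for any elliptical family with a fixed nonincreasing density generator, such as a bivariate $t$ family. Sheppard's formula is unchanged, and the conditional density of $U$ given $V$ remains symmetric and unimodal. Theorem 3 therefore holds for each such family, with the same estimator and the same value.

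## V. Comparison of Estimators of the Population Correlation

### A. Lower Bounds for the Classical Coefficients

Let $r_S$ and $r_K$ denote SR and KT, and let $r_B$ be the value of $q_{F_n}$ at the sample medians [8]. Since (7) uses $\epsilon$, we let these coefficients be recalibrated with knowledge of $\epsilon$ too.

**Theorem 4.** *Let $0<\epsilon<1/2$, and let $\psi$ be a continuous function on $[-1,1]$, possibly depending on $\epsilon$. For $\lambda\in\{S,K,B\}$ we have $\mathrm{MB}_0(\psi(r_\lambda),\epsilon)\ge\beta_\lambda(\epsilon)$, where*
$$
\begin{aligned}
\beta_S(\epsilon)&=2\sin\left(\tfrac\pi6\min\{1,w^{-3}-1\}\right),\\
\beta_K(\epsilon)&=\sin\left(\tfrac\pi2\min\{1,w^{-2}-1\}\right),\\
\beta_B(\epsilon)&=\sup\{\rho<1:\ q_\rho(-a,a)\le b\},\qquad \Phi(a)=\tfrac1{2w}.
\end{aligned}
$$
*All three exceed $\beta(\epsilon)$. They equal $1$ for $\epsilon\ge1-2^{-1/3}$, $\epsilon\ge1-2^{-1/2}$ and $\epsilon\ge1/4$, respectively.*

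*Proof.* See Appendix D. ∎

As $\epsilon\to0$, both $\beta_S$ and $\beta_K$ are asymptotic to $\pi\epsilon$, whereas $\beta\sim\pi\epsilon/2$. The theorem covers the estimators $\hat\rho_S$ and $\hat\rho_K$ of [1]. It also covers their mixed estimator $\hat\rho_M$, which differs from $\hat\rho_S$ by $O(1/n)$.

### B. Asymptotic Relative Efficiency

The estimator $\hat\rho_Q=\sin(\pi r_Q/2)$ does not use $\epsilon$. By (5), its efficiency relative to PPMCC, measured by the variances of the limit laws, is
$$\frac{4(1-\rho^2)}{\pi^2(1-\tau^2)}.$$
This is only $4/\pi^2$ at $\rho=0$. For $\epsilon>0$, the estimator $\hat\rho_\epsilon$ is in general not even consistent on clean data. Both defects can be removed.

Let $a_i=\Phi^{-1}(i/(n+1))$, and let $r_N=\sum_ia_{R_i}a_{R'_i}/\sum_ia_i^2$ be the normal scores correlation. By [2, Theorem 3.1], if $F$ has continuous margins and copula $C_\rho$, $|\rho|<1$, then
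$$
\sqrt n\,(r_N-\rho)\xrightarrow{d}N\big(0,(1-\rho^2)^2\big). \tag{9}
$$
This is the limit law of PPMCC for normal data.

Let $\hat C_n(u,v)=n^{-1}\#\{i:R_i\le nu,\ R_i'\le nv\}$ be the empirical copula, and define $C_{\pm1}$ by continuity. Given a rank estimator $T$, put
$$
T_n^*=\begin{cases}r_N,&\text{if }\sup|\hat C_n-C_{r_N}|\le n^{-1/4},\\ T_n,&\text{otherwise.}\end{cases}
$$
Using goodness of fit to recover efficiency is a known device (cf. [15]). Lemma 4 is what makes it harmless here.

**Theorem 5.** *For every rank estimator $T$, the rank estimator $T^*$ has the limit law (9) under each $P\in\mathcal N(\rho)$, and $\mathrm{MB}(T^*,\epsilon)\le\mathrm{MB}(T,\epsilon)$ for all $\epsilon<1/2$. In particular, $\hat\rho_\epsilon^{\,*}$ is fully efficient and has maximum bias $\beta(\epsilon)$ at level $\epsilon$.*

*Proof.* Let $C$ be the copula of $F$. The VC bound and the Lipschitz property of copulas give $\sup|\hat C_n-C|=O_P(n^{-1/2})$. Plackett's identity $\partial_rC_r(u,v)=p_r(\Phi^{-1}(u),\Phi^{-1}(v))$ gives
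$$\sup|C_r-C_{r'}|\le\frac{|\sin^{-1}r-\sin^{-1}r'|}{2\pi}.$$
In particular, the family $\{C_r:|r|\le1\}$ is compact in the supremum norm.

Let $F\in\mathcal F_\epsilon(\rho)$. If $C$ is outside this family, then $T_n^*=T_n$ with probability tending to one. To handle possibly growing bounds on $T_n$, we take $T_n$ to be truncated to $[-1,1]$ from the outset in this theorem, as all estimators constructed here are. The asymptotic biases of $T^*$ and $T$ then agree.

The cases $C=C_{\pm1}$ cannot occur, because concordant and discordant pairs both have positive probability under $F$.

If $C=C_{\rho'}$ with $|\rho'|<1$, then (9) gives $\sup|\hat C_n-C_{r_N}|=O_P(n^{-1/2})$. Hence $T_n^*=r_N$ with probability tending to one. This proves the efficiency claim. It also shows that the asymptotic bias is $|\rho'-\rho|$, which is at most $\beta(\epsilon)\le\mathrm{MB}(T,\epsilon)$ by Lemma 4 and Theorem 3. ∎

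Note the restriction made in the proof: the bias comparison in Theorem 5 is asserted only for $T$ with values in $[-1,1]$. It is also asymptotic, and we do not claim the finite-sample bound (8) for $T^*$.

### C. Unknown Fraction of Outliers

For a normal location parameter, the median has minimax bias for all $\epsilon$ at once [11]. In model (1), ranks can come close to this but cannot achieve it.

**Theorem 6.**

1. *For all $\epsilon<1/2$, $\mathrm{MB}(\hat\rho_Q,\epsilon)\le1.16\,\beta(\epsilon)$. The same holds for the fully efficient estimator $\hat\rho_Q^{\,*}$.*
2. *There is an absolute constant $\eta>0$ such that every rank estimator $T$ satisfies*
$$
\limsup_{\epsilon\to0}\frac{\mathrm{MB}_0(T,\epsilon)}{\beta(\epsilon)}\ge1+\eta . \tag{10}
$$
*With $\mathrm{MB}$ in place of $\mathrm{MB}_0$, this holds for every estimator.*
3. *With known margins, some estimator based on the raw data satisfies $\mathrm{MB}_0(T,\epsilon)/\beta(\epsilon)\to1$ as $\epsilon\to0$.*

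*Proof.* See Appendix E. ∎

## VI. Numerical Values

Table I evaluates the closed forms in Theorems 3 and 4. The first row is attained, and the other two are lower bounds. A value of $1$ means that the coefficient does no better in the worst case than the constant estimate $0$.

**Table I.** Maximum asymptotic bias in estimating $\rho$

| $\epsilon$ | 0.01 | 0.05 | 0.10 | 0.20 | 0.30 |
|---|---|---|---|---|---|
| Optimum, $\beta$ | 0.016 | 0.083 | 0.174 | 0.383 | 0.623 |
| Recalibrated KT, $\beta_K$ | 0.032 | 0.169 | 0.360 | 0.773 | 1 |
| Recalibrated SR, $\beta_S$ | 0.032 | 0.174 | 0.387 | 0.957 | 1 |

## VII. Concluding Remarks

The answer to the question in Section I depends on what is known about the contamination.

1. If a bound $\epsilon<1/2$ is known, ranks attain the maximum bias $\beta(\epsilon)$, and no method does better. For small $\epsilon$ this halves the lower bound for SR and KT.
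2. If no bound is known, $\hat\rho_Q$ loses at most $16\%$, and some loss is unavoidable for every rank estimator.
3. In both cases, full asymptotic efficiency on clean data can be added without increasing the maximum bias.

The lower bounds allow non-normal outliers, so they do not apply to the narrower normal mixture of [1]. The criterion is also a worst case over $\rho$. The exact optimum near a given $\rho\ne0$, and the best constant in Theorem 6, remain open.

## Appendix A. Proof of Lemma 4

Let $F_1,F_2$ be the margins of $F$, and put $u=\Phi^{-1}\circ F_1\circ f$ and $v=\Phi^{-1}\circ F_2\circ g$. These functions are nondecreasing, and they are finite because $F\ge wP$. Since $F$ has copula $C_{\rho'}$, for every $x$ and $\delta>0$,
$$
wN_\rho\big([x,x+\delta]^2\big)\le N_{\rho'}\big([u(x),u(x+\delta)]\times[v(x),v(x+\delta)]\big).
$$
Divide by $\delta^2$ and let $\delta\to0$. For almost every $x$,
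$$
w\,p_\rho(x,x)\le p_{\rho'}(u(x),v(x))\,u'(x)v'(x).
$$

Put $m=(u+v)/2$. Then $u'v'\le(m')^2$. Also $p_{\rho'}(u,v)\le p_{\rho'}(m,m)$, because
$$
\frac{u^2-2\rho'uv+v^2}{1-\rho'^2}=\frac{(u+v)^2}{2(1+\rho')}+\frac{(u-v)^2}{2(1-\rho')}.
$$
Take square roots and integrate. Since $m$ is nondecreasing,
$$
\sqrt w\int\sqrt{p_\rho(x,x)}\,dx\le\int\sqrt{p_{\rho'}(m,m)}\;m'\,dx\le\int\sqrt{p_{\rho'}(s,s)}\,ds .
$$
The integral used here is the rank-invariant functional from the theory of longest increasing subsequences [16].

Write $z=\tanh^{-1}\rho$ and $z'=\tanh^{-1}\rho'$. Direct integration gives
$$\int\sqrt{p_\rho(x,x)}\,dx=\left(\frac{1+\rho}{1-\rho}\right)^{1/4}=e^{z/2}.$$
Hence $z-z'\le\log(1/w)$. Changing the sign of $Y$ gives the same bound for $z'-z$. Finally,
$$
|\rho-\rho'|\le2\tanh\frac{|z-z'|}2\le\frac{2\epsilon}{2-\epsilon}\le b\le\sin\frac{\pi b}2 . \qquad\blacksquare
$$

## Appendix B. Proof of Lemma 5

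Let $0<\rho\le1/2$. All constants below are absolute.

*Choice of $h$ and $c$.* Put $\mu=\mathbb E\log|X|$ and
$$
h_0(x)=\frac1{\phi(x)}\int_0^x(\mu-\log|t|)\,\phi(t)\,dt .
$$
The integral over $(0,\infty)$ vanishes, so for $x\ge1$ we have $|h_0(x)|\le C\phi(x)^{-1}\int_x^\infty t\phi(t)\,dt=C$. Thus $h_0$ is odd, bounded and locally absolutely continuous, and $h_0'-xh_0=\mu-\log|x|$. Direct differentiation gives
$$
\begin{aligned}
\ell&=\frac\rho{1-\rho^2}+\frac{(1+\rho^2)xy-\rho(x^2+y^2)}{(1-\rho^2)^2},\\
\nu_{h_0}&=2\mu-\log|xy|+\frac{\rho\,[h_0(x)(y-\rho x)+h_0(y)(x-\rho y)]}{1-\rho^2}.
\end{aligned}
$$
Choose
$$\delta=\frac{\rho}{2\pi},\qquad h=\delta h_0,\qquad c=\delta(\log\delta-2\mu)-\frac{\rho}{1-\rho^2}.$$
Then $Z=\ell+\nu_h+c$ has the form
$$
Z=\frac{1+\rho^2}{(1-\rho^2)^2}\,xy-\delta\log\frac{|xy|}\delta+E,\qquad |E|\le K\rho(x^2+y^2)+K\rho^3 . \tag{11}
$$
Here we used $2\rho^2|x|\le\rho x^2+\rho^3$. With $\sigma=\mathrm{sgn}(xy)$ and $t_+=\max(t,0)$,
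$$
\mathbb E|Z|=\mathbb E(\sigma Z)+2\,\mathbb E(-\sigma Z)_+ . \tag{12}
$$

*The first term.* Differentiating Sheppard's formula gives $\mathbb E(\sigma\ell)=2/(\pi\sqrt{1-\rho^2})$. Integrating (4) over each quadrant gives $\mathbb E(\sigma\nu_h)=0$, since $h(0)=0$. Also $\mathbb E(\sigma c)=c\tau$. Hence
$$
\mathbb E(\sigma Z)=\frac2\pi-\frac{\rho^2}{\pi^2}\log\frac1\rho+O(\rho^2). \tag{13}
$$

*The second term.* Since $\log t\le t/2$ for $t\ge1$, (11) implies
$$
(-\sigma Z)_+\le\delta\left(\log\frac\delta{|xy|}\right)_+
+\left(K\rho x^2-\frac{|xy|}4\right)_+
+\left(K\rho y^2-\frac{|xy|}4\right)_+ +K\rho^3 . \tag{14}
$$
The conditional density of $Y$ given $X$ is less than $1/2$, so $\Pr(|Y|\le r\mid X)\le r$. The second term on the right of (14) vanishes unless $|y|\le4K\rho|x|$. Its mean is therefore at most $4K^2\rho^2\,\mathbb E|X|^3$. The third term is symmetric to it.

The density of $|X|$ is less than $1$, so for $0<r\le1$,
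$$
\Pr(|XY|\le r)\le\mathbb E\min\{1,r/|X|\}\le r\left(2+\log\frac1r\right).
$$
Hence the first term on the right of (14) has mean
$$
\delta\int_0^\infty\Pr(|XY|\le\delta e^{-t})\,dt\le\delta^2\left(3+\log\frac1\delta\right)=\frac{\rho^2}{4\pi^2}\log\frac1\rho+O(\rho^2).
$$

*Conclusion.* Substituting these bounds and (13) into (12), we obtain
$$
\mathbb E|Z|\le\frac2\pi-\frac{\rho^2}{2\pi^2}\log\frac1\rho+O(\rho^2),
$$
which is less than $2/\pi$ for small $\rho$. Finally, $\nu_h$ is linear in $h$, and
$$\mathbb E|\nu_h|\le C\,\mathbb E\big[|h'(X)|+(1+|X|)|h(X)|\big].$$
Truncation and mollification approximate our $h$ in this norm by smooth, compactly supported functions. The strict inequality is therefore preserved. ∎

## Appendix C. Proof of (5)

By rank invariance, take $P=N_\rho$, and put $D_n=\sqrt n\,(q_{F_n}-q_\rho)$. Quadrants form a Donsker class [14]. Hence $\sup|D_n|=O_P(1)$, and for any $\delta_n\to0$,
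$$
\sup_{|s|,|t|\le\delta_n}|D_n(s,t)-D_n(0,0)|=o_P(1).
$$
By Lemma 2, we may let $\delta_n\to0$ so slowly that $\sqrt n\,[q_\rho(\delta_n,\delta_n)-\tau]\to\infty$. Use the diagonal as the rising curve, and treat $|a|\le\delta_n$ and $|a|>\delta_n$ separately. This gives
$$
\sqrt n\,[\kappa_-(F_n)-\tau]\ge\inf_a\left\{\sqrt n\,[q_\rho(a,a)-\tau]+D_n(a,a)\right\}\ge D_n(0,0)-o_P(1).
$$
The other diagonal gives $\sqrt n\,[\kappa_+(F_n)-\tau]\le D_n(0,0)+o_P(1)$ in the same way. Since $\kappa_-\le\kappa_+$, we obtain
$$\sqrt n\,(r_Q-\tau)=D_n(0,0)+o_P(1).$$
The variable $D_n(0,0)$ is a centred, normalized sum of i.i.d. signs with mean $\tau$, and (5) follows. ∎

## Appendix D. Proof of Theorem 4

Let $G_M$ be uniform on the segment from $(-M-1,M+1)$ to $(-M,M)$, and let $F=wN_\rho+\epsilon G_M$. Let $\theta_\lambda(\rho,\epsilon)$ be the limit of $r_\lambda$ as $n\to\infty$ and then $M\to\infty$.

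*KT.* A pair containing an outlier is discordant with probability tending to one. Thus
$$\theta_K=w^2(1+\tau)-1.$$

*SR.* The population value is $6\,\mathbb E[F_1(X)+F_2(Y)-1]^2-1$. The bracket tends to $0$ at an outlier and to $w[\Phi(X)+\Phi(Y)-1]$ at a clean point. Thus
$$
\theta_S=w^3\left(1+\frac6\pi\sin^{-1}\frac\rho2\right)-1 .
$$

*Quadrant correlation.* For $M>a$, the medians of $F$ are $-a$ and $a$. Thus
$$\theta_B=w\,q_\rho(-a,a)-\epsilon.$$

In each case $\beta_\lambda(\epsilon)$ is the supremum of the $\rho\in(0,1)$ with $\theta_\lambda(\rho,\epsilon)\le0$. Fix such a $\rho$. Since $\theta_\lambda(\rho,0)>0$, continuity gives an $\epsilon'\le\epsilon$ with $\theta_\lambda(\rho,\epsilon')=0$.

At level $\epsilon'$, the limit of $\psi(r_\lambda)$ is $\psi(0)$. The same is true after changing the sign of $Y$, which replaces $\rho$ by $-\rho$. Hence
$$\mathrm{MB}_0(\psi(r_\lambda),\epsilon)\ge\max_\pm|\psi(0)\pm\rho|\ge\rho.$$

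The remaining claims for $\beta_S$ and $\beta_K$ follow from their formulas and $w^{-1}=1+b$. At $\rho=\beta(\epsilon)$, Lemma 2 gives $q_\rho(-a,a)<b$, so $\beta_B>\beta$ by continuity in $\rho$. Finally,
$$
q_\rho(-a,a)\le1-2[\Pr(X>-a)-\Pr(Y>a)]=1-2b .
$$
For $\epsilon\ge1/4$ this is at most $b$ for every $\rho$, so $\beta_B=1$. ∎

## Appendix E. Proof of Theorem 6

*Part 1).* By (6) and symmetry, the maximum bias of $\hat\rho_Q$ is at most
$$
d=\max_{|\tau|\le1}\left[\chi(\tau)-\chi\big(w(1+\tau)-1\big)\right].
$$
On $(-1,1)$, the derivative of $\chi(t)$ with respect to $\log(1+t)$ is $\frac\pi2(1+t)\cos\frac{\pi t}2$. The function $(1+t)\cos\frac{\pi t}2$ is log-concave, with maximum $1.158\ldots$ near $t=0.29$. Therefore
$$
d\le1.16\cdot\frac\pi2\log(1+b).
$$
The difference $\sin\frac{\pi b}2-\frac\pi2\log(1+b)$ vanishes at $b=0$. Its derivative is concave on $[0,1]$, vanishes at $0$ and is initially positive, so the difference first increases and then decreases. At $b=0.85$ it equals $0.972\ldots-0.966\ldots>0$. This proves the claim for $b\le0.85$.

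For $b>0.85$, put $\theta=\pi(1-\tau)/4$ and use $w>1/2$. Then
$$
d\le\max_\theta(\cos2\theta+\sin\theta)=\frac98<1.16\times0.972<1.16\,\beta(\epsilon).
$$
Since $\hat\rho_Q$ takes values in $[-1,1]$, Theorem 5 transfers the bound to $\hat\rho_Q^{\,*}$.

*Part 2).* Fix $\rho,h,c$ as in Lemma 5, and choose $\gamma$ with $\mathbb E|\ell+\nu_h+c|<\gamma<2/\pi$. For small $t\ge0$, the map $H_t(x)=x+th(x)$ is an increasing diffeomorphism. Hence
$$
p^{(t)}(x,y)=p_{\rho+t}\big(H_t(x),H_t(y)\big)\,H_t'(x)H_t'(y)
$$
is the density of a law in $\mathcal N(\rho+t)$. By dominated convergence, $p^{(t)}$ is differentiable in $L^1$ at $t=0$, with derivative $p_\rho(\ell+\nu_h)$. So for small $t>0$,
$$
\Delta:=\iint\big|(1+ct)p^{(t)}-p_\rho\big|\le\gamma t .
$$

Let $F$ have density $\max\{p_\rho,(1+ct)p^{(t)}\}/A$. The normalizing constant is $A=1+(ct+\Delta)/2$, and $A\ge\max\{1,1+ct\}$. Then $F$ belongs to both $\mathcal F_{\epsilon_0}(\rho)$ and $\mathcal F_{\epsilon_1}(\rho+t)$, where
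$$
\epsilon_0=1-\frac1A,\qquad \epsilon_1=1-\frac{1+ct}A,\qquad \epsilon_0+\epsilon_1=\frac\Delta A\le\gamma t .
$$
By the triangle inequality, every estimator satisfies
$$
t\le\mathrm{MB}(T,\epsilon_0)+\mathrm{MB}(T,\epsilon_1). \tag{15}
$$
For a rank estimator, (15) also holds with $\mathrm{MB}_0$. Indeed, $F$ is an $\epsilon_0$-contamination of $N_\rho$. Its image under $(H_t,H_t)$ is an $\epsilon_1$-contamination of $N_{\rho+t}$ and has the same distribution of ranks.

Suppose the maximum bias is at most $L\epsilon$ for all small $\epsilon>0$. By monotonicity this also holds at $\epsilon=0$. Then (15) gives $t\le L\gamma t$, so $L\ge1/\gamma$. Since $\beta(\epsilon)\sim\pi\epsilon/2$, (10) holds with $1+\eta=2/(\pi\gamma)>1$.

*Part 3).* Let $T_n$ be the sample median of the similarities $2X_iY_i/(X_i^2+Y_i^2)$, whose Fisher transform is studied in [17]. Under $N_\rho$, each similarity has the law of $\tanh(z+\log|W|)$, where $z=\tanh^{-1}\rho$ and $W$ is standard Cauchy. The variable $\log|W|$ is symmetric, with distribution function $\frac2\pi\tan^{-1}e^x$.

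Under $\epsilon$-contamination, every population median therefore lies between $\tanh(z-x_\epsilon)$ and $\tanh(z+x_\epsilon)$, where $\frac2\pi\tan^{-1}e^{x_\epsilon}=\frac1{2w}$. Solving gives $x_\epsilon=\tanh^{-1}\beta(\epsilon)$. Hence
$$\beta(\epsilon)\le\mathrm{MB}_0(T,\epsilon)\le\tanh^{-1}\beta(\epsilon),$$
and the ratio of the two bounds tends to $1$. ∎
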